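# Lifetime of the Haar-random limit under static coherent noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long evolution under a random, time-independent $N\times N$ Hamiltonian $G$ can imitate a Haar-random unitary when the ensemble may be chosen freely. We define the lifetime as the supremum of the ratios $b/a$ such that $e^{-iGt}$ is an exact unitary $k$-design for every $t\in[a,b]$. For the average channel ($k=1$), we prove that the lifetime is of order $\log N$, and exactly $2$ for a qubit. For each fixed $k\ge2$, it converges to $k/(k-1)$ as $N\to\infty$. For all $k,N\ge2$ it is at most $1+5N/k$, so no ensemble is Haar random throughout an interval. For a qubit, the order $1/k$ is optimal. The logarithm comes from a sharp inequality for the spectral form factor: for $C\log N\le T\le N$, the smallest mean of $|\operatorname{tr}e^{-iGt}|^2$ over $[1,T]$ among all $N$-level spectra is of order $T/\log(e+N/T)$. Discreteness alone therefore forces a ramp.

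## 1. Introduction

Haar-random unitaries underlie many protocols for benchmarking and tomography, and they are the usual idealization of strong coherent noise. A simple physical source of random unitaries is *static* noise, in which a Hamiltonian $G$ is drawn once and generates $U(t)=e^{-iGt}$. The time $t$ then serves as the noise strength.

Okyay, Hart, Nandkishore, and Friedman [1] developed an exact treatment of such noise in any dimension $N$. For an ensemble invariant under unitary conjugation, the average channel is depolarizing (see also [2]):

$$
A\mapsto[1-f(t)]A+f(t)\frac{\operatorname{tr}A}{N}\mathbb 1,\qquad f(t)=\frac{N^2-\mathcal R_2(t)}{N^2-1}. \tag{1}
$$

Here $\mathcal R_2(t)=\mathbb E|Z(t)|^2$ is the spectral form factor (SFF), and $Z(t)=\sum_je^{-i\lambda_jt}$ is the trace of $U(t)$. For the Gaussian unitary ensemble (GUE), they observed that $f$ rises, falls short of the Haar value $1$, and then retreats. This invites the question of whether another ensemble could do better. Reaching the Haar limit at one instant is easy, since one may take $G=i\log U$ with $U$ Haar random. The question is how long static noise can *stay* there.

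To our knowledge, this has not been studied. Roberts and Yoshida [3] showed that sampling one evolution over all times does not produce Haar randomness. Cotler *et al.* [4] found that the GUE approximates a design at intermediate times but not at late times. Cui *et al.* [5] ruled out designs from constant-local Hamiltonians and constructed approximate designs from nearly local ones. Other constructions use quenches [6, 7]. The universal SFF bounds of Refs. [8, 9] limit how quickly the SFF can become small, whereas we need to know how long it can remain small.

In this work, we optimize over all ensembles, meaning all probability measures on Hermitian $N\times N$ matrices, with $N\ge2$. The unitary $U(t)$ is a *$k$-design* if its averaged $k$-fold channel equals the Haar one exactly. The *lifetime* $\Lambda_k(N)$ is the supremum of $b/a$ over all ensembles and windows $0<a\le b$ such that $U(t)$ is a $k$-design for every $t\in[a,b]$. Only the ratio matters, because $G$ can be rescaled, and we set $a=1$ from now on.

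For the average channel, we prove that there are absolute constants $c,C>0$ with

$$
c\log N\le\Lambda_1(N)\le C\log N,\qquad\Lambda_1(2)=2. \tag{2}
$$

For the variance and higher moments, we find the exact limit

$$
\lim_{N\to\infty}\Lambda_k(N)=\frac{k}{k-1}\qquad\text{for each fixed }k\ge2. \tag{3}
$$

For all $k,N\ge2$, with $c_N>0$ depending only on $N$, we show that

$$
1+c_N\,k^{-N(N-1)/2}\le\Lambda_k(N)\le1+\frac{5N}{k}. \tag{4}
$$

In particular, $U(t)$ is never Haar distributed throughout an interval, even up to a global phase. The two bounds in (4) match in order for a qubit, but not for $N\ge3$. All of our lower bounds are realized by rotation-invariant ensembles, so they lie within the framework of Ref. [1].

The logarithm in (2) reflects a property of individual spectra. Write $\ell=\log(e+N/T)$. We prove that, whenever $T\ge C\ell$,

$$
c\min\Big\{N,\frac T\ell\Big\}\le\inf_{\lambda_1,\dots,\lambda_N\in\mathbb R}\ \frac1T\int_1^T|Z(t)|^2\,dt\le C\min\Big\{N,\frac T\ell\Big\}. \tag{5}
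$$

Thus the time-averaged SFF of *every* spectrum lies above a nearly linear ramp followed by a plateau. No chaos, randomness, or level spacing is assumed. For comparison, the classical positivity argument of Cassels and Montgomery [10, 11] gives information only when $T\gtrsim N$, while (5) applies from $T\sim\log N$. The lower bounds for exponential sums on intervals in Ref. [12] require a growth condition on the frequencies.

We treat a qubit in Sec. 2 and derive (2)–(4) in Sec. 3. The spectral results used there, including (5), are proved in Sec. 4. Technical steps appear in the appendices.

## 2. Single-qubit channels

A qubit already shows that the Haar value can be held for a finite time. It is convenient to set up the notation for general $N$. Let $x=\lambda_i-\lambda_j$ for a uniformly random ordered pair $i\ne j$. Its characteristic function is

$$
\kappa_2(t)=\mathbb E\,e^{ixt}=\frac{\mathcal R_2(t)-N}{N(N-1)}. \tag{6}
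$$

A $1$-design must have $\mathcal R_2=1$, that is, $\kappa_2=-1/N$. By (1), this condition is also sufficient for a rotation-invariant ensemble.

For $N=2$, take $G=(\pi n/3)\,\hat{\boldsymbol g}\cdot\boldsymbol\sigma$. Here $\hat{\boldsymbol g}$ is a uniform unit vector, and $n$ is an independent positive integer, not divisible by $3$, drawn with probability $27/(4\pi^2n^2)$. Then $\kappa_2$ is the Fourier series of the function of period $3$ that equals $\frac32(1-|t|)_+-\frac12$ on $[-\frac32,\frac32]$. Hence

$$
f(t)=\min\{t,\,1,\,3-t\},\qquad0\le t\le3 .
$$

This channel starts at the identity and is completely depolarizing on all of $[1,2]$.

No ensemble does better, by a version of Cassels' argument [10]. Suppose that $\kappa_2=-1/N$ on $[1,b]$ with $b>N$. Then

$$
\mathbb E\Big|\sum_{j=0}^Ne^{ijx}\Big|^2=(N+1)-\frac{(N+1)N}{N}=0,
$$

so the sum vanishes almost surely. Multiplying it by $e^{ixt}$ and averaging gives $\sum_{j=0}^N\kappa_2(t+j)=0$. Therefore $\kappa_2(t)=1$ for $0\le t\le b-N$. This forces $x=0$, a contradiction. We conclude that

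$$
\Lambda_1(N)\le N,\qquad\Lambda_1(2)=2. \tag{7}
$$

## 3. Generic noisy channels

We write $\hat\mu(y)=\int e^{-iy\cdot x}d\mu(x)$ for the Fourier transform of a finite measure, and $\|\mu\|$ for its total variation. Integrable functions are identified with measures, and $W_T(x)=TW(Tx)$. The positive constants $c,C$ may change from line to line and are absolute unless stated otherwise.

### 3.1. Reduction to the spectrum

The unitary $U$ is a $k$-design exactly when every polynomial homogeneous of degree $k$ in both $U$ and $\bar U$ has its Haar mean. A $k$-design is also a design of every lower order.

We use two facts about a Haar-random $U\in\mathsf U(N)$ [13, Theorem 2.1]. First, $\mathbb E|\operatorname{tr}U^j|^2=\min\{j,N\}$. Any ensemble that forms a $k$-design at time $t$ therefore obeys

$$
\mathcal R_2(jt)=\min\{j,N\},\qquad1\le j\le k. \tag{8}
$$

All of our upper bounds use only this condition.

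Second, consider a monomial $\prod_jz_j^{r_j}\bar z_j^{r_j'}$, and call $\max\{\sum_jjr_j,\sum_jjr'_j\}$ its *weight*. If the weight is at most $N$, its mean at $z_j=\operatorname{tr}U^j$ equals its mean for independent circular complex Gaussians with $\mathbb E|z_j|^2=j$. We denote this Gaussian average by $\Gamma$, and the span of the monomials of weight at most $k$ by $\mathcal P$.

For the constructions, we choose a random spectrum $\boldsymbol\lambda$ and set $G=V\operatorname{diag}(\boldsymbol\lambda)V^\dagger$, with $V$ independent and Haar random. By Schur–Weyl duality, averaging a polynomial of bidegree $(k,k)$ over $V$ gives an element of $\mathcal P$ evaluated at

$$
\boldsymbol Z(t)=\big(Z(t),Z(2t),\dots,Z(kt)\big).
$$

It therefore suffices that $P(\boldsymbol Z(t))$ have its Haar mean for every $P\in\mathcal P$.

Besides (5), we need one more spectral result, which is proved in Sec. 4.3.

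**Prescribed traces.** *For every $\epsilon>0$ there is $c_\epsilon>0$ with the following property. Let $\gamma$ be a finite real signed measure on $\mathbb R$. For every $N\ge N_0(\epsilon,\gamma)$, there are an $N$-level spectrum and a real measure $\tau$ such that*

$$
Z(t)=\hat\gamma(t)+\hat\tau(t)\quad\text{for }1\le t\le c_\epsilon\log N,\qquad\|\tau\|\le\epsilon. \tag{9}
$$

Because the error is controlled in total variation, a few extra random levels can cancel it exactly on average.

### 3.2. Lifetime of the average channel

Suppose that $\mathcal R_2\le R$ on $[1,T]$, where $R\ge1$. Averaging the lower bound in (5) over the ensemble shows that either $T<C\ell$ or $c\min\{N,T/\ell\}\le R$. Consequently,

$$
T\le CR\log N\qquad\text{whenever }1\le R<cN. \tag{10}
$$

Taking $R=1$ proves the upper bound in (2) for large $N$, and (7) covers the remaining dimensions.

The lower bound need only be proved for large $N$, since $\Lambda_1\ge1$. Apply (9) with $\epsilon=1/4$ and $\gamma=0,\pm\delta_0$. On a common window $[1,c\log N]$, we obtain a spectrum with $N$ levels and trace $Z_0=\hat\tau_0$, and two spectra with $N-1$ levels and traces $Z_\pm=\pm1+\hat\tau_\pm$.

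Let $\mu=\mu_+-\mu_-$ be the Jordan decomposition of a real measure with $\|\mu\|\le1$, to be chosen below. Let $K$ be a probability density with $\hat K(t)=0$ for $|t|\ge1$ (App. A.1). Our ensemble uses the spectrum $Z_0$ with probability $1/2$. With probability $1/4$ each, it uses $Z_\pm$ together with one extra level drawn from $\mu_\pm+(1-\|\mu_\pm\|)K$. On the window,

$$
\begin{aligned}
\mathcal R_2&=\tfrac12|Z_0|^2+\tfrac14\sum_\pm\Big(|Z_\pm|^2+1+2\operatorname{Re}\big[\overline{Z_\pm}\,\hat\mu_\pm\big]\Big)\\
&=1+\tfrac12\operatorname{Re}\Big[\hat\beta+\hat\mu+\overline{\hat\tau_+}\,\hat\mu_++\overline{\hat\tau_-}\,\hat\mu_-\Big],
\end{aligned} \tag{11}
$$

where $\hat\beta=|\hat\tau_0|^2+\hat\tau_+-\hat\tau_-+\frac12|\hat\tau_+|^2+\frac12|\hat\tau_-|^2$. The measure $\beta$ is real and has $\|\beta\|\le5/8$.

Let $\tilde\tau_\pm$ be the reflections of $\tau_\pm$ through the origin. On the Banach space of finite real measures, consider the map

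$$
\mu\mapsto-\beta-\tilde\tau_+*\mu_+-\tilde\tau_-*\mu_- .
$$

Since $\|\mu_+-\mu'_+\|+\|\mu_--\mu'_-\|=\|\mu-\mu'\|$, this is a contraction with constant $1/4$. Its fixed point has $\|\mu\|\le(5/8)/(3/4)<1$ and makes the last bracket in (11) vanish. Thus $f(t)=1$ throughout $[1,c\log N]$, which completes the proof of (2).

### 3.3. Variance and higher moments

Let $2\le k\le N$. If a $k$-design window contained both $t=1$ and $t=k/(k-1)$, then (8) would require $\mathcal R_2(k)$ to equal both $k$ and $k-1$. Every such window therefore satisfies

$$
b<\frac{k}{k-1}. \tag{12}
$$

We now show that this is the only obstruction at large $N$. Fix $k\ge2$ and $I=[1,b]$ with $1<b<k/(k-1)$. In this subsection, constants may depend on $k$ and $b$, but not on $N$.

Let $\mathcal A$ be the Banach algebra of restrictions to $I$ of Fourier transforms of finite complex measures. Its norm is the infimum of the total variations of the representing measures. Call a linear functional on $\mathcal P$ *normalized* if it maps $1$ to $1$ and is real on real-valued polynomials. For $\theta\in\mathbb R^{2k}$, put

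$$
p(\theta)=\Big(\sum_{l=1}^{2k}e^{-ij\theta_l}\Big)_{j=1}^k,
$$

and let $\mathcal U(P)$ be the mean of $P(p(\theta))$ for independent uniform phases. Appendix B shows that $2k$ random levels can realize any small time-dependent deformation of $\mathcal U$.

**Moment correction.** *There is $\delta=\delta(k,b)>0$ with the following property. Let $(\mathcal L_t)_{t\in I}$ be normalized functionals such that $t\mapsto\mathcal L_t(P)-\mathcal U(P)$ has $\mathcal A$-norm at most $\delta$ for every monomial $P\in\mathcal P$. Then some random vector $\xi\in\mathbb R^{2k}$ satisfies*

$$
\mathbb E\,P(p(t\xi))=\mathcal L_t(P)\qquad\text{for all }P\in\mathcal P,\ t\in I. \tag{13}
$$

We first decompose the target moments by a standard convexity argument. In the real affine space of normalized functionals, $\Gamma$ is an interior point of the convex hull of the point evaluations. Otherwise, a separating hyperplane would give a nonconstant polynomial $P\ge0$ with $\Gamma(P)\le0$, which is impossible for a Gaussian average. For small $\eta>0$, the hull therefore contains $(\Gamma-\eta\,\mathcal U)/(1-\eta)$. This gives finitely many points $z^{(s)}\in\mathbb C^k$, $s\ge1$, and weights $w_s\ge0$ summing to $1-\eta$, with

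$$
\Gamma(P)=\eta\,\mathcal U(P)+\sum_sw_sP(z^{(s)}). \tag{14}
$$

Next, we realize each point by a spectrum. The intervals $I,2I,\dots,kI$ are disjoint by (12). Hence there is a real Schwartz function $\gamma_s$ whose Fourier transform equals $z^{(s)}_j$ on $jI$ for each $j\le k$. For any $\epsilon>0$ and all large $N$, statement (9) supplies $N$-level spectra with

$$
\boldsymbol Z(t)=z^{(s)}+q^{(s)}(t),\qquad t\in I.
$$

It also supplies a spectrum with $N-2k$ levels and $\boldsymbol Z(t)=q^{(0)}(t)$. Every component of every error $q$ has $\mathcal A$-norm at most $\epsilon$.

Finally, we cancel the errors. The space $\mathcal P$ is invariant under translations, so we may define normalized functionals

$$
\mathcal L_t(P)=\frac1\eta\Big[\Gamma\big(P(\,\cdot-q^{(0)}(t))\big)-\sum_sw_sP\big(z^{(s)}+q^{(s)}(t)-q^{(0)}(t)\big)\Big].
$$

For each monomial $P$, the right side is a fixed polynomial in the errors and their conjugates. By (14), its constant term is $\mathcal U(P)$. It is thus within $O(\epsilon)$ of $\mathcal U(P)$ in $\mathcal A$, and (13) applies once $\epsilon$ is small.

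Our ensemble uses spectrum $s$ with probability $w_s$. With probability $\eta$, it uses the $(N-2k)$-level spectrum together with the levels $\xi$. For every $t\in I$ and $P\in\mathcal P$,

$$
\mathbb E\,P(\boldsymbol Z(t))=\sum_sw_sP\big(z^{(s)}+q^{(s)}(t)\big)+\eta\,\mathcal L_t\big(P(\,\cdot+q^{(0)}(t))\big)=\Gamma(P).
$$

For all sufficiently large $N$, the ensemble is therefore an exact $k$-design throughout $I$. Together with (12), this proves (3).

### 3.4. The full Haar limit

The preceding obstruction stops improving once $k>N$, and a different one takes over. Eigenphases move at constant velocity, so they spread out unless they cross. Crossings are rare in a design of high order, because Haar eigenphases repel. We now make this quantitative.

Let $k,N\ge2$, and suppose that $U(t)$ is a $k$-design on $[1,1+2s]$ with $s>0$. Since it is a $2$-design, (12) gives $2s<1$. Let $x$ be the level difference of Sec. 2. By (6) and (8), every trigonometric polynomial $Q$ of degree at most $k$ satisfies

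$$
\mathbb E\,Q(tx)=\int_0^{2\pi}Q(\theta)\,w(\theta)\,\frac{d\theta}{2\pi}\qquad\text{for }1\le t\le1+2s, \tag{15}
$$

where

$$
w(\theta)=\sum_{|j|<N}\frac{N-|j|}{N(N-1)}(1-\cos j\theta)\le\frac{N(N+1)}6(1-\cos\theta).
$$

The inequality uses $1-\cos j\theta\le j^2(1-\cos\theta)$.

We detect crossings with the Fejér–Korovkin kernel

$$
J(\theta)=\frac2{k+2}\Big|\sum_{l=0}^k\sin\frac{(l+1)\pi}{k+2}\,e^{il\theta}\Big|^2 .
$$

It has mean $1$, and $J(\theta)\cos\theta$ has mean $\cos\frac\pi{k+2}$. Throughout the window, (15) gives

$$
\mathbb E\,J(tx)\le\epsilon:=\frac{\pi^2N(N+1)}{12k^2}.
$$

We detect spreading with the normalized circular convolution $Q$ of $J$ and the periodic function equal to $(\theta-\pi)^2/2$ on $[0,2\pi]$. It has degree at most $k$ and satisfies $0\le Q\le\pi^2/2$ and $Q''=1-J$. The second difference

$$
D=Q(x)-2Q\big((1+s)x\big)+Q\big((1+2s)x\big)
$$

has $|D|\le\pi^2$, and $\mathbb ED=0$ by (15). Taylor's formula gives $D=y(1-\bar J)$, where

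$$
y=s^2x^2,\qquad\bar J=\frac1{s^2}\int_{-s}^s(s-|u|)\,J\big((1+s+u)x\big)\,du .
$$

Note that $\bar J\ge0$ and $\mathbb E\bar J\le\epsilon$.

With $A=\pi^2+1$, we claim that $D+A\bar J\ge\min\{y,1\}$. If $y\le A$, the left side equals $y+(A-y)\bar J\ge y$. If $y>A$, it equals $A+D(1-A/y)\ge1$. Moreover, $\min\{y,1\}\ge s^2(2-2\cos x)$ because $2s<1$. Averaging and using $\kappa_2(1)=-1/N$, we obtain

$$
2s^2\,\frac{N+1}N\le(\pi^2+1)\,\epsilon .
$$

Hence $2s\le\pi\sqrt{(\pi^2+1)/6}\;N/k<5N/k$, which is the upper bound in (4). No moment of $G$ was assumed finite. The lower bound in (4) is proved in App. C.

Combining this result with (12) at order $\min\{k,N\}$ also gives a bound independent of the dimension: $\Lambda_k(N)\le1+\sqrt{10/k}$ for all $k,N\ge2$.

## 4. Spectral form factors

We now prove (5) and (9). Let $\nu=\sum_j\delta_{\lambda_j}$, so that $Z=\hat\nu$. If $Z$ is small on $[1,T]$, the density of states looks nearly the same at resolutions $1$ and $1/T$. This is impossible where the density is a small fraction of $T$, since the finer resolution then sees individual levels. The task is to determine how narrow that region, at the edge of the spectrum, can be. A similar edge effect governs equal-weight quadrature [14].

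### 4.1. A ramp for every spectrum

Appendix A.1 provides real kernels $K$ and $M$, each of integral $1$, with Fourier transforms supported in $[-1,1]$ and decay $O(e^{-c|x|^{2/3}})$. The kernel $K$ is strictly positive, while $M(x)\le0$ for $|x|\ge r$, where $r$ is an absolute constant. Set

$$
h=\frac T2\min_{|x|\le r}K(x),
$$

and let $n(x)$ count the levels within $r/T$ of $x$. The signs of the kernels imply that

$$
\nu*K_T(x)\ge2h\,n(x),\qquad\nu*M_T(x)\le0\ \text{ if }n(x)=0. \tag{16}
$$

The coarse density of states is

$$
g(x)=\frac1{2\pi}\int_{-1}^1Z(t)e^{itx}\,dt .
$$

It is entire, is real on $\mathbb R$, and tends to zero as $x\to\pm\infty$. It also obeys $|g(z)|\le he^{L+|\operatorname{Im}z|}$, where

$$
L=\max\Big\{1,\log\frac N{\pi h}\Big\}\le C\ell .
$$

For $W\in\{K,M\}$, define $e_W=\nu*W_T-g*W_T$. Its Fourier transform is $Z(t)\hat W(t/T)$ restricted to $1<|t|\le T$. Plancherel's theorem gives

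$$
\int_{\mathbb R}\big(e_K^2+e_M^2\big)\,dx\le C\int_1^T|Z(t)|^2\,dt. \tag{17}
$$

Suppose first that $|g|<h$ on all of $\mathbb R$. Wherever $n(x)\ge1$, (16) gives $e_K(x)\ge h\,n(x)$. Thus

$$
\int e_K^2\ge h^2\int n=\frac{2rh^2N}T\ge cNT .
$$

Otherwise, let $x_0$ be the leftmost real point at which $|g|=h$. The growth estimate of App. A.2 then gives, for all real $y$,

$$
|g(x_0+y)-g(x_0)|\le h\,\omega(L|y|),\qquad\omega(u)=u\,e^{3\sqrt{u+1}}. \tag{18}
$$

Choose an absolute constant $\delta\in(0,1]$ such that $\delta\int|W(y)|\,\omega(1+|y|)\,dy\le1/2$ for both kernels. Their decay makes these integrals finite. The hypothesis $T\ge C\ell$ lets us assume $T\ge L/\delta$. For $|x-x_0|\le\delta/L$, we then have

$$
|g*W_T(x)-g(x_0)|\le h\int|W(y)|\,\omega\big(\delta(1+|y|)\big)\,dy\le\frac h2 .
$$

At each such $x$, (16) leaves three possibilities:

- If $g(x_0)=-h$, then $e_K(x)\ge h/2$.
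- If $g(x_0)=h$ and $n(x)\ge1$, then again $e_K(x)\ge h/2$.
- If $g(x_0)=h$ and $n(x)=0$, then $e_M(x)\le-h/2$.

The left side of (17) is therefore at least $\delta h^2/(2L)\ge cT^2/\ell$. Together with the first case, this proves the lower bound in (5).

### 4.2. Spectra with the lowest ramp

To attain this bound, we need a band-limited density with a very sharp edge. We use a fourth power of the transform of the Kaiser window [15]. For $L>0$, define

$$
F(x)=T\,\Phi(L^2-x^2),\qquad\Phi(v)=\Big[\frac{\sinh(\sqrt v/4)}{\sqrt v/4}\Big]^4 .
$$

The function $\Phi$ is entire, with $|\Phi(v)|\le e^{\sqrt{|v|}}$. For $v<0$ it satisfies $0\le\Phi(v)\le\min\{1,256/v^2\}$. For $v\ge0$ it is increasing and satisfies $\Phi(v)\ge(1+v/96)^4$.

Thus $F$ is nonnegative, integrable, and of exponential type at most $1$. By the Paley–Wiener theorem, $\hat F(t)=0$ for $|t|\ge1$. Using $|L^2-x^2|\ge L\,\big|L-|x|\big|$, we also find

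$$
\int_{|x|>L}F^p\le\frac{CT^p}L,\qquad\int_{|x|\le L}F^{-p}\le\frac C{T^pL},\qquad p=1,2. \tag{19}
$$

Let $\rho$ be any density supported on $[-L,L]$, with total mass $N$ and $\rho\ge F/2$ there. Divide this interval into $N$ consecutive cells of mass one, and place a level at the barycenter of each cell.

On each cell, $\nu$ and $\rho$ have the same mass and first moment. Hence $\nu-\rho=H''$, where $H(x)=\int(x-y)_+\,d(\nu-\rho)(y)$ receives a contribution only from the cell containing $x$. In particular, $H$ vanishes outside $[-L,L]$, and $|H|\le d$ on a cell of length $d$. Since the cell has mass one, Hölder's inequality gives $d^{p+1}\le\int_{\rm cell}\rho^{-p}$. Summing over cells and applying (19), we obtain

$$
Z(t)=\hat\rho(t)-t^2\hat H(t),\qquad\int|H|^p\le\frac C{T^pL},\qquad p=1,2. \tag{20}
$$

For $T\le N$, choose $L$ so that $\rho=F1_{[-L,L]}$ has mass $N$. This is possible by continuity, and $1\le N/T\le2Le^L$ implies $L\ge c\ell$. For $t\ge1$, the function $\hat\rho$ is minus the transform of $F1_{|x|>L}$. Plancherel's theorem, (19), and (20) give

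$$
\int_1^T|Z|^2\le C\int_{|x|>L}F^2+CT^4\int H^2\le\frac{CT^2}\ell .
$$

For $T>N$, draw the levels independently from $K$. Then $\mathbb E|Z(t)|^2=N$ for $t\ge1$, so some realization has $\int_1^T|Z|^2\le NT$. Since $\ell<2$ in this range, the upper bound in (5) follows.

### 4.3. Spectra with a prescribed trace

The center of $F$ contains enough levels to absorb any fixed signed perturbation $\gamma$. Fix a real Schwartz function $\chi$ with $\hat\chi=1$ on $[-1,1]$. For a small constant $\alpha>0$, take $T=\alpha L$ and

$$
u=\gamma*\chi_T,\qquad\rho=F1_{[-L,L]}+u1_{[-L/2,L/2]} .
$$

We have $|u|\le CT\|\gamma\|$, whereas $F\ge T\Phi(3L^2/4)$ on $[-L/2,L/2]$. For large $L$, it follows that $F/2\le\rho\le3F/2$ on $[-L,L]$.

The mass of $\rho$ is continuous in $L$, tends to infinity, and is at most $e^{2L}$ for large $L$. Every sufficiently large integer $N$ therefore occurs as the mass for some $L\ge\frac12\log N$. Discretize $\rho$ as in Sec. 4.2. By (20), $Z=\hat\gamma+\hat\tau$ on $[1,T]$, where

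$$
\tau=-F1_{|x|>L}-u1_{|x|>L/2}+H*(\chi_T)'' .
$$

The first term has norm at most $CT/L=C\alpha$. The second has norm tending to zero as $L\to\infty$, because $\gamma$ is finite. The third has norm at most $CT^2\int|H|\le C\alpha$. Taking $\alpha$ to be a small multiple of $\epsilon$ proves (9), with $c_\epsilon=\alpha/2$.

## 5. Outlook

The two features of the GUE channel highlighted in Ref. [1] have different origins. Its failure to reach the Haar value can be removed by changing the spectral distribution, and the Haar value can then be held exactly over a range of noise strengths. Its eventual departure from that value is unavoidable. On $n$ qubits, the best range spans a factor of order $n$ for the average channel, and less than a factor of two once the twofold channel must also agree.

These obstructions persist at fixed relative accuracy. The bound (10) allows any bounded SFF when $N$ is large, and (12) holds if (8) is only required to relative error less than $1/(2k-1)$. Some accuracy of this kind is necessary, since the GUE plateau $f=N/(N+1)$ is already within $1/N$ of the Haar value. Our exact constructions, by contrast, are specially designed and make no attempt at locality. They also need slowly decaying tails: if $\|G\|$ has an exponential moment, then $\mathcal R_2$ is analytic and can equal $1$ only at isolated times.

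We have not determined whether $\Lambda_1(N)/\log N$ converges, the rate of convergence in (3), or the correct power of $k$ in (4) for $N\ge3$. It would also be useful to know how closely a local Hamiltonian can approach the minimal ramp (5).

## Appendix A: Band-limited functions

### A.1. Kernels

Following Ingham [16], let $K_0$ be the probability density proportional to

$$
\prod_{j\ge1}\operatorname{sinc}^2\Big(\frac x{6j^{3/2}}\Big),\qquad\operatorname{sinc}u=\frac{\sin u}u .
$$

Its Fourier transform is supported in $[-1,1]$, because $\zeta(3/2)/3<1$. Every factor with $j\le(|x|/12)^{2/3}$ is at most $1/4$, so $K_0(x)\le Ce^{-c|x|^{2/3}}$. The density $K=K_0*K_0$ shares these properties and is even, Schwartz, and strictly positive.

Set $r^2=2\int x^2K(x)\,dx$ and $M(x)=2(1-x^2/r^2)K(x)$. Then $\int M=1$, the transform $\hat M$ is supported in $[-1,1]$, and $M\le0$ for $|x|\ge r$. Eventually negative band-limited functions of this kind are a classical tool [17].

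### A.2. Growth near an edge

We prove (18) for any entire function $g$ such that $|g(z)|\le he^{L+|\operatorname{Im}z|}$, with $L\ge1$, and $|g|\le h$ on $(-\infty,x_0]$.

Put $q(w)=g(x_0-w^2)/h$, with $w=u+iv$. Then $|q|\le1$ on the real axis, and $\log|q|\le L+2|uv|$ everywhere. In the first quadrant, the function

$$
\log|q(w)|-2uv-\frac{2L}\pi\arg w
$$

is subharmonic, bounded above, and nonpositive on the boundary. It is nonpositive throughout the quadrant by the Phragmén–Lindelöf principle. The same argument applies in the second quadrant. Using $2\theta/\pi\le\sin\theta$ on $[0,\pi/2]$, we find

$$
\log|q(w)|\le2|u|v+\frac{Lv}{|w|}\qquad(v>0).
$$

Hence $\log|q|\le3\sqrt L\,v$ on the boundary of the upper half-disk of radius $\sqrt L$. The maximum principle extends this bound to the interior. Setting $z=-w^2$ gives

$$
|g(x_0+z)|\le h\,e^{3\sqrt{L|z|}}\qquad(|z|\le L).
$$

For $|z|>L$ and $|\operatorname{Im}z|\le1$, the same bound follows directly from $|g|\le he^{L+1}$. Cauchy's estimate on circles of radius $1/L$ now gives $|g'(x_0+y)|\le hL\,e^{3\sqrt{L|y|+1}}$ for real $y$. Integrating proves (18).

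### A.3. Positive completion

*Let $\tau$ be a finite real measure on $\mathbb R^n$, with $\hat\tau(0)=0$ and $\hat\tau$ supported in $[-R,R]^n$. There is $C=C(n,R)$ such that, for every $\eta\ge C\|\tau\|$, some positive measure of mass $\eta$ has Fourier transform equal to $\hat\tau(y)$ whenever $\|y\|_\infty\ge1/2$.*

To prove this, let $\psi$ be the probability density proportional to $\operatorname{sinc}^2(x/4)+\operatorname{sinc}^2(x/4+\pi/2)$, and let $\Psi(x)=\prod_l\psi(x_l)$. Then $\psi(x)\ge c/(1+x^2)$, and $\hat\Psi(y)=0$ for $\|y\|_\infty\ge1/2$.

Choose a real Schwartz function $\chi$ with $\hat\chi=1$ on $[-R,R]^n$. Then $\tau=\tau*\chi$, and $|\chi|\le C\Psi$ for some $C=C(n,R)$. The measure

$$
\tau+C\,|\tau|*\Psi+\big(\eta-C\|\tau\|\big)\Psi
$$

is therefore positive and has the required mass and Fourier transform.

## Appendix B: Moment correction

We prove (13). Constants here depend only on $k$ and $b$. Let $S$ be the set of nonzero $m\in\mathbb Z^{2k}$ with $\|m\|_\infty\le k$. Each $P\in\mathcal P$ has an expansion

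$$
P(p(\theta))=\mathcal U(P)+\sum_{m\in S}P_me^{-im\cdot\theta}.
$$

The map $P\mapsto(P_m)_{m\in S}$ annihilates only the constants. Indeed, if all $P_m$ vanish, then $P-\mathcal U(P)$ vanishes on the traces of every matrix in $\mathsf U(2k)$. Its squared modulus involves only monomials of weight at most $2k$. The moment identity of Sec. 3.1 gives $\Gamma(|P-\mathcal U(P)|^2)=0$, so $P$ is constant.

Since $\mathcal L_t-\mathcal U$ annihilates constants, we can write

$$
\mathcal L_t(P)-\mathcal U(P)=\sum_{m\in S}P_mc_m(t),
$$

where each $c_m(t)$ is a fixed linear function of $\mathcal L_t-\mathcal U$. Thus $c_m$ extends to $\mathbb R$ as the Fourier transform of a measure of norm at most $C\delta$.

Two distinct vectors of $S$ on the same ray are multiples $jm_0$ and $j'm_0$ of a primitive vector, with $1\le j<j'\le k$. Their ratio is at least $k/(k-1)>b$. The segments $Im$, for $m\in S$, are therefore pairwise disjoint. Fix smooth, compactly supported functions $\zeta_m$ that equal $1$ on $Im$ and vanish on the other segments and at the origin. Then

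$$
\hat\tau(y)=\sum_{m\in S}\zeta_m(y)\,c_m\Big(\frac{m\cdot y}{|m|^2}\Big)
$$

defines a measure with $\|\tau\|\le C\delta$. To see this, note that each summand is the transform of a Schwartz function convolved with a measure on a line. By construction,

$$
\int P(p(tx))\,d\tau(x)=\mathcal L_t(P)-\mathcal U(P)\qquad(t\in I).
$$

The right side is real for real-valued $P$, and such polynomials span $\mathcal P$. We may therefore replace $\tau$ by its real part. Its transform still vanishes at the origin and is supported in a fixed cube.

For small $\delta$, App. A.3 gives a probability measure whose transform agrees with $\hat\tau$ on every segment $Im$. If $\xi$ has this law, then

$$
\mathbb E\,P(p(t\xi))=\mathcal U(P)+\sum_{m\in S}P_m\hat\tau(tm)=\mathcal L_t(P).
$$

## Appendix C: Designs of high order in fixed dimension

We prove the lower bound in (4). Constants here depend only on $N$. The Haar eigenphase density, relative to normalized Lebesgue measure, is

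$$
\rho_H(\theta)=\frac1{N!}\prod_{i<j}|e^{i\theta_i}-e^{i\theta_j}|^2 .
$$

Its Fourier coefficients $a_m$ are real and even, and they vanish unless $\|m\|_\infty<N$. Every element of $\mathcal P$ has degree at most $k$ in each eigenphase. By Sec. 3.1, it suffices to find a probability measure $\mu$ on $\mathbb R^N$ such that

$$
\hat\mu(tm)=a_m\qquad\text{for }1\le t\le1+s,\quad m\in\mathbb Z^N,\quad0<\|m\|_\infty\le k. \tag{C.1}
$$

Let $\sigma$ be the uniform probability measure on the staggered grid $\theta_j\in\frac{2\pi}{k+N}(\mathbb Z+j/N)$ modulo $2\pi$. It integrates exactly every trigonometric polynomial of degree less than $k+N$ in each variable. On this grid, distinct coordinates are separated by at least $2\pi/[N(k+N)]$. Hence

$$
\eta:=\min_{\rm grid}\rho_H\ge c\,k^{-N(N-1)} .
$$

The measure $w=(\rho_H-\eta)\sigma$ is positive, has mass $1-\eta$, and satisfies $\hat w(m)=a_m$ for $0<\|m\|_\infty\le k$.

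Let $B(x)=\prod_l\frac12K(x_l/2)$, so that $\hat B$ is even, smooth, and supported in $[-\frac12,\frac12]^N$. Extend $w$ periodically and multiply it by $(2\pi)^NB$. The result is a positive measure $\mu_0$, and Poisson summation gives

$$
\hat\mu_0(y)=\sum_{m\in\mathbb Z^N}\hat w(m)\hat B(y-m).
$$

In particular, $\mu_0$ has mass $1-\eta$. If $s\le1/(4kN)$, then $\hat\mu_0(tm)=a_m\hat B((t-1)m)$ for all $t$ and $m$ in (C.1).

It remains to supply the difference. Fix a real, even, smooth function $\zeta$ that equals $1$ on $[-1,1]^N$ and is supported in $[-2,2]^N$. Define

$$
\Delta(y)=\big(1-\hat B(y)\big)\,\zeta\Big(\frac y{Ns}\Big),\qquad\hat\tau(y)=\sum_{m\ne0}a_m\Delta(y-m).
$$

Then $\tau$ is real, $\hat\tau(0)=0$, and $\hat\tau$ is supported in $[-N,N]^N$. Moreover, $\hat\mu_0(tm)+\hat\tau(tm)=a_m$ for all $t$ and $m$ in (C.1).

The function $1-\hat B$ vanishes to second order at the origin. Thus $s^{-2}\Delta(Nsy)$ has fixed compact support, and each of its derivatives is bounded uniformly in $s$. Its inverse Fourier transform has bounded $L^1$ norm. This norm is invariant under dilation of $y$, so $\|\tau\|\le Cs^2$.

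For $s=c_Nk^{-N(N-1)/2}$ with $c_N$ sufficiently small, App. A.3 replaces $\tau$ by a positive measure of mass $\eta$ with the same transform at every point $tm$ in (C.1). Adding this measure to $\mu_0$ gives the required probability measure $\mu$.
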